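# Learning Separating Automata Without a Solver: The Width of the Care Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^{\#}_{\square}$ algorithm learns a minimal DFA separating two languages $L_1$ and $L_2$. It collects a basis of pairwise apart words, which bounds the number of states from below, and leaves the remaining gap to an SMT solver. We ask how this gap depends on the care set $D=L_1\cup L_2$. The answer is given by the *width* $w$ of $D$, its largest number of pairwise incomparable residuals. A minimal separating DFA is at most $w$ times as large as a largest basis. For regular $D$, a learner that does not know $D$ achieves this factor in polynomial time. For $w=1$ it finds a minimal separating DFA in polynomial time even if $D$ is not regular. Conversely, for every fixed regular care set of width $w\ge2$ whose residuals are permuted by two letters, the gap comes arbitrarily close to $w$, and approximation within any smaller factor is NP-hard.

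## 1 Introduction

Consider disjoint languages $L_1,L_2\subseteq\Sigma^*$. A *separator* is a complete DFA whose language contains $L_1$ and is disjoint from $L_2$. Let $N$ be the smallest number of states of a separator. Small separators serve as network invariants [10] and as assumptions in compositional verification [6]. They are often obtained from a teacher who answers two kinds of queries [17, 20]:

- A *membership query* for a word returns $+$ on $L_1$, $-$ on $L_2$, and $\square$ ("don't care") elsewhere.
- A *validity query* for a DFA confirms that it is a separator, or returns a word of $L_1\cup L_2$ that it misclassifies.

Laumen, Snel & Vaandrager [16] recently gave the $L^{\#}_{\square}$ algorithm for this setting. It maintains a *basis* of words that are pairwise apart, and so reach different states in every separator. Without don't cares, a largest basis has exactly $N$ elements, by the Myhill–Nerode theorem. With don't cares it may be smaller, and $L^{\#}_{\square}$ relies on an SMT solver to construct hypotheses. The query bound in [16] is exponential, and the existence of a polynomial bound is left open.

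We ask how much of this difficulty is determined by *where* the don't cares are. Fix the *care set* $D=L_1\cup L_2$ and let its division into $L_1$ and $L_2$ vary. How far can a largest basis fall short of $N$, and how close to $N$ can one get without solving an NP-hard problem?

Answers are known for a few care sets. For $D=\Sigma^*$ there is Angluin's algorithm [1]. For $D=\Sigma^{\le\ell}$, separators are cover automata. Here a basis of size $N$ exists [14], and minimisation [4] and learning [12] take polynomial time. For $D=\Sigma^{\ge\ell}$, a basis of size $N$ exists too, and minimisation is again polynomial [9]. Löding & Stachon [18] learn weak Büchi automata when the care set has a single residual, a condition that on finite words holds only for $\emptyset$ and $\Sigma^*$. In general, minimisation is NP-hard [23] and hard to approximate [24, 5, 8]. In these hardness results the care set is part of the input.

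Our main result is that one order-theoretic parameter answers both questions. The *width* of $D$ is the largest size of an antichain among the residuals $u^{-1}D=\{v\mid uv\in D\}$, ordered by inclusion. For a care set of width $w$ we prove the following.

1. There is a basis with at least $N/w$ elements (Theorem 1).
2. A learner that knows nothing about $D$ finds a separator with at most $wN$ states. Its running time is polynomial in $|\Sigma|$, $N$, the counterexample length and the number of residuals of $D$. For $w=1$ the last parameter is not needed (Theorem 2). So for all care sets of width one, regular or not, the question of [16] has a positive answer.
3. If $D$ is regular, $w\ge 2$, and two letters permute the residuals of $D$, then the factor $w$ is optimal in item 1, even for the incompatibility bases of [16]. Unless P = NP, it is also optimal in item 2 (Theorem 3 and Corollary 1).

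The condition in item 3 holds, for instance, when two inputs have no influence on membership in $D$. It also holds for the words of even length over two letters. Thus a smallest DFA that agrees with a given binary DFA on all words of even length can be approximated in polynomial time within a factor $2$, and within no smaller factor unless P = NP.

The learner combines the covering relation of Paull & Unger [22], the counterexample processing of Maler & Pnueli [19], and a progress measure like that of $NL^*$ [2]. From [16] it takes the ideas that a basis need not be prefix closed and that its words may be replaced. The lower bound starts from Håstad's theorem on linear equations [11]. Its gadgets resemble those used for graph isomorphism [3, 21], and it uses additive secret sharing to handle residuals that overlap.

Section 2 fixes notation. Section 3 presents the algorithm and the upper bounds, Section 4 proves the lower bound, and Section 5 discusses what remains open.

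## 2 Preliminaries

We write $k=|\Sigma|$, and $f(u)\in\{+,-,\square\}$ for the answer to membership query $u$. All DFAs are complete, and $|\mathcal H|$ is the number of states of $\mathcal H$. For a state $q$, we write $qu$ for the state reached on $u$, and $L(q)$ for the language accepted from $q$. If there is no separator then $N=\infty$.

**Definition 1 (Apartness and compatibility).** Words $u,u'$ are *apart*, with *witness* $v$, if $\{f(uv),f(u'v)\}=\{+,-\}$. They are *compatible* if they reach the same state in some separator. A *basis* is a set of pairwise apart words. Let $\omega$ be the supremum of the sizes of bases, and $\omega^*$ the supremum of the sizes of sets of pairwise incompatible words.

Clearly $\omega\le\omega^*\le N$. If two states of an observation tree are apart or incompatible in the sense of [16], then so are their access words. Hence $\omega^*$ bounds the basis in every version of $L^{\#}_{\square}$.

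**Example 1.** Languages of width one are called *Ferrers languages* [13]. They include $\Sigma^*$, $\Sigma^{\le\ell}$ and $\Sigma^{\ge\ell}$. If letters have real costs, then the words whose total cost is within a budget form a Ferrers language, and so do the words all of whose prefixes are within budget. A nonregular instance is "never remove an item from an empty cart".

The care set "logins and logouts alternate" has width $2$. The care set "a buffer of capacity $c$ neither underflows nor overflows" has width $c+1$. Adding inputs that may occur anywhere does not change the width.

**Definition 2 (Covering).** Let $V\subseteq\Sigma^*$ be finite. The *row* of $u$ is the map $v\mapsto f(uv)$ on $V$, and its *domain* is $D_V(u)=V\cap u^{-1}D$. We say that $u'$ *covers* $u$, written $u\preceq_V u'$, if $f(u'v)=f(uv)$ for all $v\in D_V(u)$. We write $u\mathrel{\#_V}u'$ if $u$ and $u'$ are apart with a witness in $V$.

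The relation $\preceq_V$ is a preorder, and it shrinks as $V$ grows. If $u\mathrel{\#_V}u'$ then no word covers both $u$ and $u'$.

**Lemma 1.** Let $D$ have finite width $w$.

1. If $D_V(u)\subseteq D_V(u')$, then $u\preceq_V u'$ or $u\mathrel{\#_V}u'$.
2. Every $\preceq_V$-antichain $S$ contains a basis of size at least $|S|/w$.
3. There are at most $w(|V|+1)\omega$ different rows.

*Proof.* (1) If $u'$ does not cover $u$, their rows differ at some $v\in D_V(u)$, and both are defined there.

(2) Incomparable domains come from incomparable residuals. By Dilworth's theorem [7], the domains can therefore be partitioned into $w$ chains. One chain contains the domains of at least $|S|/w$ words of $S$. These words are pairwise apart by (1).

(3) Distinct domains of equal cardinality are incomparable, so there are at most $w(|V|+1)$ domains. Words with the same domain and different rows are apart. ∎

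## 3 The $L^{\preceq}$ Algorithm

### 3.1 Algorithm

$L^{\preceq}$ maintains a finite suffix-closed set $V$ and a list $S=(s_1,\dots,s_n)$ of words that form a $\preceq_V$-antichain. Initially $V=\{\epsilon\}$ and $S=(\epsilon)$. The *frontier* is $\{\epsilon\}\cup S\Sigma$. The rows of the words in $S$ and in the frontier are obtained by membership queries. A word is *uncovered* if no word of $S$ covers it. The following rules are applied until a separator is found.

*Promotion rule:* If an uncovered frontier word covers no word of $S$, append it to $S$.

*Replacement rule:* If an uncovered frontier word covers some words of $S$, put it in the position of the first of them and delete the others.

*Validity rule:* If no frontier word is uncovered, construct a hypothesis $\mathcal H$ with states $1,\dots,n$:

- The initial state is the least $j$ with $\epsilon\preceq_V s_j$.
- The $a$-successor of $i$ is the least $j$ with $s_ia\preceq_V s_j$.
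- State $i$ is accepting iff $f(s_i)=+$.

Pose a validity query, and return $\mathcal H$ if it is a separator. Otherwise, for each triple $(i,a,j)$ with $s_ia\mathrel{\#_V}s_j$, select one witness $v\in V$. Then add all the resulting words $av$, and all suffixes of the counterexample, to $V$.

Each rule keeps $V$ suffix closed and $S$ an antichain.

**Example 2.** Let $D$ consist of the words over $\{a,b\}$ in which no prefix has more $b$'s than $a$'s, and let $L_1$ consist of the words of $D$ that end in $b$. The first hypothesis rejects everything. After counterexample $ab$, the word $a$ replaces $\epsilon$ and $ab$ is promoted. The row of $abb$ is entirely $\square$, so the second hypothesis sends state $2$ to state $1$ on input $b$. After counterexample $aabb$, two replacements give $S=(aa,aab)$, and the third hypothesis is a minimal separator.

*Remark.* In [16], replacement is an optimisation that moves basis words towards the root. Here it moves them towards larger domains, which may lie deeper in the tree.

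### 3.2 Correctness and Query Complexity

**Lemma 2.** Each hypothesis classifies all words of $V\cap D$ correctly.

*Proof.* We show by induction on $|v|$ that if $v\in D_V(s_i)$, then the verdict of $\mathcal H$ on $v$ from state $i$ is $f(s_iv)$. For $v=\epsilon$ this holds by definition. Let $v=av'$, and let $j$ be the $a$-successor of $i$. Then $v'\in D_V(s_ia)$, so $f(s_jv')=f(s_iv)$, and the induction hypothesis applies to $j$ and $v'$. The lemma follows because the word of the initial state covers $\epsilon$. ∎

**Lemma 3.** If $w$ and $\omega$ are finite, then while $V$ is fixed there are at most $w(|V|+1)\omega$ promotions and replacements.

*Proof.* By transitivity, a covered word stays covered. An inserted word is uncovered before its insertion and covered afterwards. So the inserted words have different rows, and Lemma 1(3) applies. ∎

**Theorem 1.** If $D$ has finite width $w$, then $\omega\le N\le w\,\omega$. In particular, a separator exists iff the sizes of bases are bounded.

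*Proof.* Assume $\omega<\infty$. For each $\ell$, apply the first two rules with $V=\Sigma^{\le\ell}$ for as long as possible. By Lemmas 1–3 this yields a DFA with at most $w\omega$ states that is correct on $D\cap\Sigma^{\le\ell}$. There are finitely many DFAs of this size, so one of them occurs for infinitely many $\ell$. It is a separator. ∎

**Theorem 2.** Suppose that $N$ and the width $w$ of $D$ are finite, and let $m$ be the length of the longest counterexample. Then $L^{\preceq}$ returns a separator $\mathcal H$, and the final list $S$ contains a basis of size at least $|\mathcal H|/w$. All hypotheses have at most $wN$ states. Moreover:

1. If $D$ has $d$ residuals, there are at most $(dN)^2$ validity queries, and the running time is polynomial in $k,N,m,d$.
2. If $w=1$, then $\mathcal H$ is minimal, there are at most $kN^2+3N$ validity queries, and the running time is polynomial in $k,N,m$.

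*Proof.* The size bounds follow from Lemma 1(2). By Lemma 2, each hypothesis is correct on all earlier counterexamples, so no hypothesis is repeated. With Lemma 3, this gives termination.

Suppose there are $\rho$ validity queries. Then $|V|\le 1+\rho(m+k(wN)^2)$. There are at most $\rho w(|V|+1)N$ promotions and replacements, and each increases the maximal length of a word in $S$ by at most one. Hence the running time, including all membership queries, is polynomial in $\rho,k,w,N,m$. As $w\le d$, it remains to bound $\rho$.

(1) The function $v\mapsto f(uv)$ on $\Sigma^*$ is determined by $u^{-1}D$ and the state that $u$ reaches in a fixed minimal separator. So there are at most $dN$ such functions, and $\preceq_V$ induces a reflexive relation on them. Suppose that the extension of $V$ after a counterexample left this relation unchanged. Then the frontier would remain covered and the same hypothesis would be constructed again, which is impossible. So each counterexample removes a pair from the relation, and $\rho\le(dN)^2$.

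(2) All domains are comparable, so by Lemma 1(1) the words of $S$ are pairwise apart with witnesses in $V$. A frontier word thus covers at most one of them. Consequently positions are never deleted, there are at most $N$ positions, and a defined value $f(s_iv)$ with $v\in V$ is preserved by all later replacements at position $i$.

When a hypothesis is constructed, every frontier word $u$ satisfies
$$u\preceq_V s_j\iff \neg(u\mathrel{\#_V}s_j).$$
The implication from left to right is clear. For the converse, suppose that neither $u\mathrel{\#_V}s_j$ nor $u\preceq_V s_j$ holds. Lemma 1(1) gives $s_j\preceq_V u$. Also $u\preceq_V s_{j'}$ for some $j'$. Since $S$ is an antichain, $j'=j$, a contradiction.

The hypothesis is therefore determined by which of the following $kN^2+3N$ statements are true:
$$\text{position } j \text{ exists},\qquad f(s_j)=+,\qquad \epsilon\mathrel{\#_V}s_j,\qquad s_ia\mathrel{\#_V}s_j.$$
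A statement that is true at one validity query is true at all later ones, because defined values are preserved. For the last kind of statement, this uses that both a witness $v$ and the word $av$ are in $V$ before the next replacement. At least one statement is true at the first query, and consecutive hypotheses differ. Hence $\rho\le kN^2+3N$. ∎

*Remark.* Suppose validity is approximated by a fixed finite test suite. If $V$ is initialised with the suffixes of the tests, then the first hypothesis passes all of them. It has at most $wN$ states and is found in time polynomial in $k,w,N$ and the total length of the tests, whether or not $D$ is regular.

## 4 Optimality of the Factor $w$

In this section $D$ is fixed. A DFA $\mathcal A$ specifies the instance $L_1=D\cap L(\mathcal A)$, $L_2=D\setminus L(\mathcal A)$.

**Definition 3 (Stable antichain).** A finite antichain of residuals of $D$ is *stable* if there are two distinct letters $a$ for which the map $R\mapsto a^{-1}R$ permutes it.

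**Theorem 3.** Let $D$ be any language with a stable antichain of size $w\ge2$, and let $0<\eta<1$.

1. There is a DFA $\mathcal A$ for which $N\ge(w-\eta)\,\omega^*$.
2. Given $\mathcal A$, it is NP-hard to approximate $N$ within a factor $w-\eta$.

We reduce from the following problem.

**Lemma 4 (Håstad [11]).** Fix a prime $p\ge5$. Given a list $E$ of linear equations over $\mathbb Z_p$, each in exactly three variables, it is NP-hard to distinguish the case that some assignment satisfies at least $(1-1/p)|E|$ equations from the case that no assignment satisfies more than $(2/p)|E|$.

In the reduction, the value of a variable is the average of $w$ shares, and the $l$-th residual can observe every share except the $l$-th. No single residual commits a separator to any value. But a state that serves two residuals fixes all the shares. So a separator can save states only by choosing values that satisfy equations.

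### 4.1 Construction

Let $R_1,\dots,R_w$ be the antichain, and call the two letters $0$ and $1$. Throughout, $\alpha$ and $\beta$ range over $\{0,1\}^*$. Define the index $l\alpha$ by $R_{l\alpha}=\alpha^{-1}R_l$. We call $\alpha$ *neutral* if $l\alpha=l$ for all $l$. With $o=w!$, the words $0^o$ and $1^o$ are neutral.

*Entries and exits.* Choose words $u'_l$ with residuals $R_l$, of length at most $U$ say, and put $u_l=u'_l\,0^{ol(U+1)}1^o$. Then $u_l^{-1}D=R_l$. No $u_l$ is a prefix of another: for $l<l'$, the last letter of $u_l$ is a $1$ at a position where $u_{l'}$ has a $0$.

An *exit* is a word that does not begin with $0$ or $1$; it may be empty. Every word factors uniquely as $\alpha x$ with $x$ an exit. For $l\ne j$, choose a word $\alpha_{lj}x_{lj}\in R_l\setminus R_j$, factored in this way, and let $X$ be the set of all $x_{lj}$. The *auxiliary states* of $\mathcal A$ are the proper prefixes of the $u_l$ and the sets of suffixes of words in $X$. Their number $c_0$ is a constant.

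*Parameters.* Fix an integer $K>\max(c_0,w^2)$ and a prime $p\ge2w^3K^7$. Put $P=p^{w-1}$ and $\kappa=\lceil P/K\rceil\le 2P/K$. For $y\in\mathbb Z_p^w$ let $\operatorname{avg}(y)=w^{-1}\sum_jy_j$, and let $\mathbf 1$ be the all-ones vector. Let $E$ be a nonempty list of equations
$$e:\quad a_{e1}v_{e1}+a_{e2}v_{e2}+a_{e3}v_{e3}=b_e,$$
each with three distinct variables and nonzero coefficients. Let $\deg(v)$ be the number of equations that contain variable $v$.

*Configurations.* These are grouped into *gadgets*:

- The start gadget has a single configuration $\iota$.
- The gadget of a variable $v$ has the configurations $(v,z,y)$ with $z\in\mathbb Z_{\kappa\deg(v)}$ and $y\in\mathbb Z_p^w$.
- The gadget of an equation $e$ has the configurations $(e,y^1,y^2,y^3)$ with $y^r\in\mathbb Z_p^w$ and $\sum_ra_{er}y^r=b_e\mathbf 1$.

For a configuration $c$, we obtain $\operatorname{view}_j(c)$ by replacing each vector by its $j$-th coordinate. We obtain the configuration $c\alpha$ by moving coordinate $j$ of each vector to coordinate $j\alpha$, for all $j$. Thus $\operatorname{view}_{j\alpha}(c\alpha)=\operatorname{view}_j(c)$.

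*Instructions.* An instruction acts on a configuration and a counter $t\in\mathbb Z_T$. It changes nothing except as stated:

- $\mathsf{enter}_e$ maps $\iota$ to $(e,\,a_{e1}^{-1}b_e\mathbf 1,\,0,\,0)$.
- $\mathsf{down}_r$ maps $(e,y^1,y^2,y^3)$ to $(v_{er},0,y^r)$, for every $e$.
- $\mathsf{shift}_{e,h}$ adds $h=(h^1,h^2,h^3)$ to the vectors of a configuration of $e$. There is one for each $h$ with $\sum_ra_{er}h^r=0$ and all $\operatorname{avg}(h^r)=0$.
- $\mathsf{shift}_h$ maps $(v,z,y)$ to $(v,z,y+h)$. There is one for each $h$ with $\operatorname{avg}(h)=0$.
- $\mathsf{step}$ maps $(v,z,y)$ to $(v,z+1,y)$.
- $\mathsf{tick}$ increments $t$.
- $\mathsf{tick}_g$ increments $t$ if the configuration lies in gadget $g$.

*The dial.* Instructions are placed on a dial with positions $\mathbb Z_B$. Let $G$ be the number of gadgets. Positions $0$ and $G+1$ hold $\mathsf{tick}$, and positions $1,\dots,G$ hold the instructions $\mathsf{tick}_g$. Every other instruction has one position. The remaining positions are *idle* and change nothing.

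Each position also holds a *test* on triples $(c,t,x)$ with $x\in X$. Positions $0$ and $1$ hold "true". The next odd positions $3,5,7,\dots$ hold the test "$t=0$" and, for each index $j$ and each possible view $\nu$, the test
$$x\notin R_j\ \text{ and }\ \operatorname{view}_j(c)=\nu.$$
All other positions hold "false".

Let $B\equiv1\pmod o$ be the least number above $2(G+1)$ that leaves room for all instructions, all tests and an idle position. Since $B$ is odd, for every $(c,t,x)$ the only two cyclically consecutive positions whose tests both hold are $0$ and $1$. Let $T\equiv1\pmod o$ be the least number above $w|E|P^2B$, and put
$$n_0=|E|P^2BT,\qquad\text{so that}\quad T^2>wn_0.$$

*The automaton.* The *main states* of $\mathcal A$ are the triples $\sigma=(c,i,t)$ of a configuration, a dial position and a counter value.

- Letter $0$ leads from $(c,i,t)$ to $(c0,i+1,t)$.
- Letter $1$ executes the instruction at position $i$, giving $(c',t')$ say, and leads to $(c'1,i,t')$.
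- Let $F_\sigma$ be the set of $x\in X$ for which the test at position $i$ holds on $(c,t,x)$. State $\sigma$ is accepting iff $\epsilon\in F_\sigma$. A letter $a\notin\{0,1\}$ leads to the auxiliary state $a^{-1}F_\sigma$.

An auxiliary set $F$ is accepting iff $\epsilon\in F$, and has $a$-successor $a^{-1}F$. The proper prefixes of the $u_l$ form a tree of rejecting states, rooted at the initial state. Each $u_l$ leads to $\sigma_0=(\iota,0,0)$, and all other transitions out of the tree lead to $\emptyset$.

For an exit $x$ we have $\alpha x\in L(\sigma)$ iff $x\in F_{\sigma\alpha}$. The words that reach main states are exactly the words $u_l\alpha$, and $u_l\alpha$ has residual $R_{l\alpha}$. For fixed $D,K,p$, the automaton is computable from $E$ in polynomial time.

Since $o$ is coprime to $B$, we have the following control words.

- **(C1)** The powers of $0^o$ are neutral, turn the dial by any desired amount, and change nothing else.
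- **(C2)** For each position $i$ and each instruction, some neutral word executes that instruction, and does nothing else, from every main state with dial position $i$. Indeed, turn to the instruction, read $1$, turn to an idle position, read $1^{o-1}$, and turn back.
- **(C3)** For all $\alpha,i,i^*$, some word $\hat\alpha$ permutes the indices as $\alpha$ does and takes every $(c,i,t)$ to $(c\alpha,i^*,t)$. Indeed, insert powers of $0^o$ into $\alpha$ so that each $1$ is read at an idle position and the dial ends at $i^*$.

### 4.2 What a Residual Observes

Write $\sigma\sim_l\sigma'$ if two main states differ at most in the $l$-th coordinates of their vectors. Instructions act coordinatewise, so
$$\sigma\sim_l\sigma'\implies\sigma\alpha\sim_{l\alpha}\sigma'\alpha. \tag{$*$}$$

**Lemma 5.** $L(\sigma)\cap R_l=L(\sigma')\cap R_l$ iff $\sigma\sim_l\sigma'$.

*Proof.* "$\Leftarrow$" Let $\alpha x\in R_l$ with $x$ an exit, so that $x\in R_{l\alpha}$. If $x\notin X$, both states reject. Otherwise all tests on $\operatorname{view}_{l\alpha}$ fail for $x$. By $(*)$, every other test has the same outcome at $\sigma\alpha$ and $\sigma'\alpha$.

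"$\Rightarrow$" Let $\sigma=(c,i,t)$ and $\sigma'=(c',i',t')$. Take any $j\ne l$, and put $\alpha=\alpha_{lj}$ and $x=x_{lj}$, so that $x\in R_{l\alpha}\setminus R_{j\alpha}$.

All words $\alpha0^{o\theta}x$ with $\theta\ge0$ lie in $R_l$. They read off all the tests at $\sigma\alpha$ and at $\sigma'\alpha$, with a constant offset $i-i'$ between the dials. The two cyclic sequences of outcomes agree, and each has its only consecutive true tests at positions $0,1$. Hence $i=i'$.

Use (C3) with $i^*$ the position of the test "$x\notin R_{j\alpha}$ and $\operatorname{view}_{j\alpha}=\nu$", where $\nu=\operatorname{view}_j(c)$. The word $\hat\alpha x$ lies in $R_l$ and is accepted from $\sigma$. So it is accepted from $\sigma'$, which means $\operatorname{view}_j(c')=\operatorname{view}_j(c)$.

Finally, use (C2) to tick until the counter of $\sigma$ is $0$, and then read $\hat\alpha x$ with $i^*$ the position of "$t=0$". The same reasoning gives $t=t'$. As $j\neq l$ was arbitrary, $\sigma\sim_l\sigma'$. ∎

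A *section* of a gadget is a set of its main states of the following form:

- for a variable, all states with $\operatorname{avg}(y)=\gamma$, where $\gamma\in\mathbb Z_p$ is fixed;
- for an equation $e$, all states with $\operatorname{avg}(y^r)=\gamma_r$ for $r=1,2,3$, where $(\gamma_1,\gamma_2,\gamma_3)$ is a fixed solution of $e$;
- for the start gadget, all its states.

These sections have $\kappa\deg(v)PBT$, $P^2BT$ and $BT$ elements, respectively. One section from each gadget, together with the auxiliary states, therefore amounts to
$$n_0+3|E|\kappa PBT+BT+c_0\ \le\ (1+8/K)\,n_0 \tag{$**$}$$
states.

**Lemma 6.** For each $l$, a section contains exactly one state of every $\sim_l$-class of its gadget. A transition from a section that stays in the gadget stays in the section.

*Proof.* In each vector there is exactly one choice of the $l$-th coordinate that gives the prescribed average. For an equation $e$, the result is again a configuration, because
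$$\sum_ra_{er}\Big(w\gamma_r-\sum_{j\ne l}y^r_j\Big)=wb_e-(w-1)b_e=b_e.$$
The second claim holds because shifts and coordinate permutations preserve averages. ∎

Once a section has been chosen for each gadget, we write $\operatorname{rep}_l(\sigma)$ for the unique state in these sections that is $\sim_l$-equivalent to $\sigma$.

### 4.3 Bases and Separators

**Lemma 7.** For every $E$, we have $\omega^*\le(1+8/K)\,n_0$.

*Proof.* Choose any section for each gadget. Colour the word $u_l\alpha$ with $\operatorname{rep}_{l\alpha}(\sigma_0\alpha)$, and every other word with the auxiliary state that it reaches. By $(**)$, it suffices to show that words $u,u'$ of the same colour are compatible. For an auxiliary colour, $\mathcal A$ itself shows this.

Let the colour be a main state $\sigma$, and let $|u|\le|u'|$. Put $W=\{u\}$ if $u$ is a prefix of $u'$, and $W=\{u,u'\}$ otherwise. By Lemma 5, the regular language
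$$L=(L(\mathcal A)\setminus W\Sigma^*)\ \cup\ W\cdot L(\sigma)$$
agrees with $L(\mathcal A)$ on $D$. So its minimal DFA is a separator, and it suffices to show $u^{-1}L=u'^{-1}L$.

This is clear if $W=\{u,u'\}$. Otherwise $u=u_l\alpha$ and $u'=u\beta$. By $(*)$ and the colour of $u'$,
$$\sigma\beta\ \sim_{l\alpha\beta}\ \sigma_0\alpha\beta\ \sim_{l\alpha\beta}\ \sigma.$$
A run never returns to a gadget that it has left, so the run from $\sigma$ on $\beta$ stays in one gadget. By Lemma 6 it stays in one section, and $\sigma\beta=\sigma$. Hence $u'^{-1}L=L(\sigma)=u^{-1}L$. ∎

**Lemma 8.** If some assignment $\varphi$ satisfies at least $(1-1/p)|E|$ equations, then $N\le(1+(2w+8)/K)\,n_0$.

*Proof.* Let $Y$ be the union of the sections that $\varphi$ determines for the variables and the satisfied equations. The set $Y$ is closed under $0$ and $1$: this follows from Lemma 6 and the fact that $\mathsf{down}_r$ leads to a vector with average $\varphi(v_{er})$. Let $Y'$ consist of one arbitrary section for each remaining gadget.

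We define a DFA $\mathcal H$ whose states are the auxiliary states, $Y$, and $\{1,\dots,w\}\times Y'$. Let $\langle l,\sigma\rangle$ be $\operatorname{rep}_l(\sigma)$ if this state lies in $Y$, and $(l,\operatorname{rep}_l(\sigma))$ otherwise. States behave as in $\mathcal A$, with $(l,\sigma)$ behaving as $\sigma$, apart from two changes:

- The word $u_l$ leads to $\langle l,\sigma_0\rangle$.
- For $a\in\{0,1\}$, the $a$-successor of $(l,\sigma)$ is $\langle la,\sigma a\rangle$.

By induction, using $(*)$ and the closure of $Y$, the word $u_l\alpha$ leads $\mathcal H$ to $\langle l\alpha,\sigma_0\alpha\rangle$. By Lemma 5, $\mathcal H$ and $\mathcal A$ agree on $u_l\alpha x$ for every exit $x\in R_{l\alpha}$. They also agree on all words that have no prefix $u_l$. So $\mathcal H$ is a separator.

Since $|Y'|\le BT+n_0/p\le2n_0/K$, the bound follows from $(**)$. ∎

**Lemma 9.** If no assignment satisfies more than $(2/p)|E|$ equations, then $N\ge w(1-w^2/K)\,n_0$.

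*Proof.* Let $\mathcal H$ be a separator. We may assume $|\mathcal H|\le wn_0$. Say that a state $q$ of $\mathcal H$ *carries* $(l,\sigma)$ if $L(q)\cap R_l=L(\sigma)\cap R_l$. We use three facts.

- **(P1)** For given $q$ and $l$, the state $\sigma$ is determined up to $\sim_l$, by Lemma 5.
- **(P2)** If $q$ carries $(l,\sigma)$, then $q\beta$ carries $(l\beta,\sigma\beta)$.
- **(P3)** If $\sigma$ lies in an equation gadget $e$, then for each $l$ some state carries $(l,\sigma)$.

For (P3), use $\mathsf{enter}_e$, $\mathsf{shift}_{e,h}$, $\mathsf{tick}$ and turns of the dial. By (C1) and (C2), neutral words lead from $\sigma_0$ to all states of one section of $e$. By Lemma 6, one such word $\beta$ has $\sigma_0\beta\sim_l\sigma$. As $\mathcal H$ agrees with $\mathcal A$ on $D$, the state of $\mathcal H$ reached by $u_l\beta$ carries $(l,\sigma)$.

*Step 1: If $q$ carries $(l,\sigma)$ and $(l',\sigma')$, then $\sigma$ and $\sigma'$ have the same dial position and the same gadget.*

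Suppose not. We show that neutral words, applied to both states, can set the two counters to any pair of values. By (P1) and (P2), this gives $|\mathcal H|\ge T^2>wn_0$, a contradiction.

Suppose first that the second dial is ahead of the first by $\theta\ne0$. This offset never changes. Only the positions in $I=\{0,\dots,G+1\}$ affect a counter. As $B>2(G+1)$, at least one of $\theta$ and $G+1+\theta$ lies outside $I$ modulo $B$. So we can turn the first dial to an end of $I$ while the second dial is outside $I$. Reading $1^o$ then adds $o$ to the first counter and leaves the second unchanged. The same works with the roles exchanged, and $o$ is coprime to $T$.

If the dials agree and the gadgets $g,g'$ differ, then the words of (C2) for $\mathsf{tick}_g$ and $\mathsf{tick}_{g'}$ increment the two counters separately.

*Step 2: Reading off values.*

Fix $l\ne l'$, and define the linear map
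$$\operatorname{val}(y,y')=w^{-1}\Big(y'_l+\sum_{j\ne l}y_j\Big).$$
Call $q$ a *$v$-state* if it carries some $(l,\sigma)$ and $(l',\sigma')$ with $\sigma,\sigma'$ in the gadget of variable $v$. Its *value* is $\operatorname{val}(y,y')$, where $y,y'$ are the vectors of $\sigma,\sigma'$. This expression involves neither $y_l$ nor $y'_{l'}$. So by (P1), both $v$ and the value are determined by $q$. Let $\Lambda_v$ be the set of values of $v$-states.

Take a $v$-state, and apply the words for $\mathsf{shift}_h$, $\mathsf{step}$, $\mathsf{tick}$ and turns of the dial. By Step 1, the same instructions are executed on $\sigma$ and $\sigma'$. The value is unchanged, because $\operatorname{val}(h,h)=\operatorname{avg}(h)=0$. Meanwhile $\sigma$ ranges over a whole section. By Lemma 6 and (P1), each element of $\Lambda_v$ is thus the value of at least $\kappa\deg(v)PBT$ different $v$-states. Since $|\mathcal H|\le wn_0$ and $\kappa\ge P/K$,
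$$\sum_{e\in E}\sum_{r=1}^3|\Lambda_{v_{er}}|=\sum_v\deg(v)\,|\Lambda_v|\ \le\ wK|E|.$$
Call $e$ *heavy* if its inner sum exceeds $wK^2$. At most $|E|/K$ equations are heavy.

*Step 3: Few equations are shared.*

Call $e$ *shared* by $l,l'$ if some state carries $(l,\sigma)$ and $(l',\sigma')$ with $\sigma,\sigma'$ in gadget $e$. Let $y^r,y'^r$ be their vectors, and put $\gamma_r=\operatorname{val}(y^r,y'^r)$. Applying the word for $\mathsf{down}_r$ shows that $\gamma_r\in\Lambda_{v_{er}}$. By linearity,
$$\sum_ra_{er}\gamma_r=\operatorname{val}(b_e\mathbf 1,b_e\mathbf 1)=b_e.$$

Give each variable $v$ an independent, uniformly random value from $\Lambda_v$, or any value if $\Lambda_v=\emptyset$. A shared equation that is not heavy is satisfied with probability at least $(wK^2)^{-3}$. So the number of such equations is at most $w^3K^6(2/p)|E|\le|E|/K$. In total, $l$ and $l'$ share at most $2|E|/K$ equations.

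*Step 4: Counting.*

There are fewer than $w^2/2$ pairs of indices, so at least $(1-w^2/K)|E|$ equations are shared by no pair. For each of these equations and each $l$, the gadget has $P^2BT$ classes under $\sim_l$, and by (P3) each class is carried with index $l$. No state carries two of them: this follows from (P1) for equal indices, and from Step 1 and the choice of equations for different indices. Hence $|\mathcal H|\ge w(1-w^2/K)|E|P^2BT$. ∎

*Proof of Theorem 3.* Choose $K$ so large that
$$\frac{w(1-w^2/K)}{1+(2w+8)/K}>w-\eta.$$
Part 2 follows from Lemmas 4, 8 and 9. For part 1, let $E$ consist of the $p$ equations $v_1+v_2+v_3=b$ with $b\in\mathbb Z_p$. Every assignment satisfies exactly one of them, so Lemmas 7 and 9 apply. ∎

### 4.4 The Threshold

**Corollary 1.** Let $D$ be a regular language of width $w$ such that two distinct letters each permute its residuals. Over all instances with care set $D$:

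1. $\sup N/\omega=\sup N/\omega^*=w$, where the suprema range over the instances with $N<\infty$.
2. Given $\mathcal A$, a separator with at most $wN$ states can be computed in polynomial time.
3. If $w\ge2$, approximating $N$ within any constant factor below $w$ is NP-hard.

*Proof.* We first show that some antichain of size $w$ is stable. This is a case of a result in [15], and we include the argument. Each of the two letters induces a monotone permutation of a finite poset, and hence an automorphism. Let $\mathcal U$ be the union of all antichains of size $w$. The maximal elements of $\mathcal U$ form an antichain that is invariant under automorphisms.

Partition the residuals into $w$ chains. Every antichain of size $w$ meets every chain. Let $R$ be the largest element of $\mathcal U$ in some chain. If $R\subsetneq R'\in\mathcal U$, then an antichain of size $w$ through $R'$ would meet that chain strictly below $R'$, which is impossible. So each chain contributes a maximal element of $\mathcal U$, and the invariant antichain has size $w$.

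Parts 1 and 3 now follow from Theorems 1 and 3. For part 2, run $L^{\preceq}$ and simulate the teacher, using the product of $\mathcal A$, the hypothesis and the $d$-state DFA for $D$. Shortest counterexamples have length below $d\,|\mathcal A|\,wN$, and $N\le|\mathcal A|$, so Theorem 2 applies. ∎

The same simulation applies to any learner. Unless P = NP, no learner for such a care set of width $w\ge 2$ achieves a constant factor below $w$ in time polynomial in $N$, even if it knows $D$ and receives shortest counterexamples.

## 5 Discussion

For the care sets of Corollary 1, the width is both the worst-case gap between bases and separators and, unless P = NP, the best approximation factor achievable in polynomial time. At width one the Myhill–Nerode theorem survives and no solver is needed. At every larger width, exact minimisation is NP-hard. Replacing apartness by incompatibility does not improve the worst-case gap, which complements the experimental finding in [16] that it gives little benefit. We have not evaluated $L^{\preceq}$ experimentally.

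Two questions remain. First, for $w\ge2$ our time bound depends on the number of residuals of $D$. We do not know whether this dependence can be removed, as it can for $w=1$.

Second, the lower bound needs some assumption on $D$, since a fixed finite care set has only finitely many instances, whatever its width. For an arbitrary regular care set, our results place the threshold between the size of a largest stable antichain and the width. Its exact value in that generality is open.
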